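# A short proof of Neyman-orthogonality for the overlap-weighted meta-learner over time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overlap-weighted orthogonal (WO) learner of Hess et al. (2026) estimates heterogeneous effects of treatment sequences. It has two guarantees: its population risk has the same minimizers as a weighted oracle risk, and this risk is Neyman-orthogonal in all nuisance functions. The original proof derives efficient influence functions and then differentiates the risk in each type of nuisance in turn. We obtain both guarantees from one algebraic identity for the error of a product, together with the tower property. The proof covers treatment effects and potential outcomes at every horizon, and it needs no uniform lower bound on the propensity scores.

## 1 Introduction

Long treatment sequences are rarely observed, so estimates of their effects are often unstable. The WO-learner (Hess et al., 2026) counters this by weighting each patient history according to its overlap. These weights must be estimated, along with the propensity scores and response functions. The central result about the learner is that errors in none of these nuisances have a first-order effect.

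However, the proof of this result is long. It uses eight lemmas. It imports the efficient influence function of the longitudinal mean outcome, derives those of the mean weights, and appeals to the principle that influence functions are orthogonal. It then computes three families of cross-derivatives.

In this work, we observe that the learner is assembled from a single operation, the *corrected product* $Uv+u(V-v)$. For any numbers $x$ and $y$, expanding both sides shows that

$$
Uv+u(V-v)-xy\;=\;(U-x)\,v\;+\;u\,(V-y)\;-\;(u-x)(v-y). \tag{1}
$$

If $U,V$ approximate $x,y$ with second-order error, and $u,v$ do so with first-order error, then the corrected product approximates $xy$ with second-order error.

We make two **contributions**. **(1)** We show that all four building blocks of the learner are corrected products, so that (1) gives their exact biases (Lemma 5.1). **(2)** We read off both guarantees from these formulas. No influence function and no external result enters the proofs of the two theorems.

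## 2 Related work

Three lines of work bear on our proof.

① **Weighted orthogonal learners:** Foster and Syrgkanis (2023) developed the theory of orthogonal risks. Morzywołek et al. (2023) used influence functions to construct weighted orthogonal risks for a single treatment, including the R-learner (Nie and Wager, 2021). Hess et al. (2026) extended the construction to treatment sequences, and *the two theorems below are theirs*. Ma et al. (2026) treat long-term effects and write their loss in the expanded form that we use in (5).

② **Doubly robust (DR) pseudo-outcomes over time:** The sequential DR formula is classical (Bang and Robins, 2005), and its recursive form is standard in off-policy evaluation (Jiang and Li, 2016). Its bias is known to be a sum of products of errors (Luedtke et al., 2017; Chernozhukov et al., 2022; Díaz et al., 2023). Garriga et al. (2026) deduce orthogonality of a longitudinal DR survival learner from such a formula. Part (b) of Lemma 5.1 is therefore *not* new, although we prove it here.

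③ **Product rules:** Identity (1) is the algebra behind the mixed bias property (Rotnitzky et al., 2021). It is a finite-difference counterpart of the product rule for influence functions (Kennedy, 2022).

**Research gap:** The DR bias formulas do not cover estimated weights, and we know of no proof for the WO risk other than the original one. Our addition is to write the WO weight as a backward recursion of corrected products and to treat the whole risk with the same identity.

## 3 Problem formulation

**Setup:** We observe covariates $X_j$, binary treatments $A_j$ and outcomes $Y_j$. The history before treatment $j$ is $\bar H_j=(\bar Y_{j-1},\bar X_j,\bar A_{j-1})$. Fix a time $t$ and a horizon $\tau\ge0$. Put $T=t+\tau$ and $\bar H_{T+1}=(\bar H_T,A_T,Y_T)$. Outcomes are scalar; vector outcomes are handled coordinatewise. For a treatment sequence $\bar a=a_{t:T}$, write

$$
I_j=\mathbb 1\{A_j=a_j\},\qquad \mathbb E_j=\mathbb E[\,\cdot\mid \bar H_j],\qquad \mathbb E_j^{a}=\mathbb E[\,\cdot\mid \bar H_j,A_j=a_j].
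$$

We omit function arguments, and we omit the superscript $\bar a$ when only one sequence is involved. Empty products equal one.

**Estimation task:** The targets are the conditional average potential outcome (CAPO) $\mathbb E_tY_T[\bar a]$ and the conditional average treatment effect (CATE) $\mathbb E_t(Y_T[\bar a]-Y_T[\bar b])$. The superscript $\circ\in\{\bar a,(\bar a,\bar b)\}$ stands for either case.

**Identifiability:** Under consistency, positivity and sequential ignorability, the target equals the function $\mu_t^\circ$ defined next (Robins, 1986). Of these assumptions, the two theorems use only positivity: $\pi_j>0$ almost surely.

**Definition 3.1 (Response functions and propensity scores).** *For $t\le j\le T$, let $\pi_j=\mathbb E_jI_j$ and $\mu_j=\mathbb E_j^a\mu_{j+1}$, where $\mu_{T+1}=Y_T$. For CATE, let $\mu_t^{\bar a,\bar b}=\mu_t^{\bar a}-\mu_t^{\bar b}$.*

**Definition 3.2 (DR pseudo-outcomes; Frauen et al., 2025).** *Let $\gamma_t^{\bar a,\bar b}=\gamma_t^{\bar a}-\gamma_t^{\bar b}$, where*

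$$
\gamma_t=Y_T\prod_{j=t}^{T}\frac{I_j}{\pi_j}+\sum_{j=t}^{T}\mu_j\Big(1-\frac{I_j}{\pi_j}\Big)\prod_{t\le k<j}\frac{I_k}{\pi_k}. \tag{2}
$$

**Moments:** Hess et al. leave integrability implicit. We assume that $Y_T$ is square-integrable under the interventional law $\mathbb P^{\bar a}$, which has density $\prod_{j=t}^T I_j/\pi_j$, and likewise for $\bar b$. Write $\|\cdot\|$ for the norm of $L^2(\mathbb P^{\bar a})$.

Under $\mathbb P^{\bar a}$, the history $\bar H_t$ keeps its observational law, and $\mathbb E_j^a$ averages over the transition from $\bar H_j$ to $\bar H_{j+1}$. Hence $\|\cdot\|$ is the ordinary $L^2$ norm on functions of $\bar H_t$, and Jensen's inequality gives $\|\mathbb E_j^af\|\le\|f\|$ for functions $f$ of $\bar H_{j+1}$. Throughout, $g$ and $h$ are square-integrable functions of $\bar H_t$.

## 4 Guarantees of the weighted orthogonal meta-learner

We state the two theorems here and prove them in Section 5. They carry the same numbers as in Hess et al. (2026).

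### 4.1 Weighted population risk

**Definition 4.1 (Weight functions).** *Let*

$$
\omega_j=\mathbb E_j\prod_{k=j}^T\pi_k,\qquad \nu_j=\mathbb E_j\prod_{k=j+1}^T\pi_k,\qquad \omega_t^{\bar a,\bar b}=\omega_t^{\bar a}\,\omega_t^{\bar b}.
$$

*The nuisance functions are $\eta^{\bar a}=\{\pi_j,\mu_j,\omega_j,\nu_j\}_{j=t}^T$ and $\eta^{\bar a,\bar b}=\eta^{\bar a}\cup\eta^{\bar b}$.*

Hess et al. write $\omega_j(\bar H_j)$ and $\omega_{j+1}(\bar H_j)$ for our $\omega_j$ and $\nu_j$. Note that $\omega_j=\pi_j\nu_j$ and $\nu_j=\mathbb E_j\omega_{j+1}$, with $\omega_{T+1}=1$.

**Definition 4.2 (WO pseudo-outcomes).** *Let*

$$
\rho_t=\prod_{j=t}^T\pi_j+\sum_{j=t}^T(I_j-\pi_j)\,\nu_j\prod_{t\le k<j}\pi_k, \tag{3}
$$

$$
\rho_t^{\bar a,\bar b}=\rho_t^{\bar a}\omega_t^{\bar b}+\omega_t^{\bar a}\big(\rho_t^{\bar b}-\omega_t^{\bar b}\big),\qquad
\psi^\circ=\rho_t^\circ\mu_t^\circ+\omega_t^\circ\big(\gamma_t^\circ-\mu_t^\circ\big). \tag{4}
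$$

*The WO pseudo-outcome is $\xi_t^\circ=\psi^\circ/\rho_t^\circ$.*

The WO risk and the oracle risk are

$$
\mathcal L(g;\eta^\circ)=\frac{\mathbb E[\rho_t^\circ(\xi_t^\circ-g)^2]}{\mathbb E\,\omega_t^\circ},\qquad
\mathcal L^*(g;\eta^\circ)=\frac{\mathbb E[\omega_t^\circ(\mu_t^\circ-g)^2]}{\mathbb E\,\omega_t^\circ}.
$$

Expanding the square gives

$$
\mathcal L(g;\eta^\circ)=\frac{\mathcal R(g;\eta^\circ)}{\mathbb E\,\omega_t^\circ}+(\text{a term free of }g),\qquad
\mathcal R(g;\eta^\circ)=\mathbb E\big[\rho_t^\circ g^2-2\psi^\circ g\big]. \tag{5}
$$

The term free of $g$ affects neither theorem. If it is undefined, for example because $\rho_t^\circ$ can vanish, we drop it and take (5) as the definition.

**Theorem 4.3 (Weighted population risk).** *For CAPO and CATE, $\mathcal L(g;\eta^\circ)-\mathcal L^*(g;\eta^\circ)$ does not depend on $g$. The two risks thus have the same minimizers over any function class.*

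**Corollary 4.4 (Time-varying adjustment).** *The unrestricted minimizer of $\mathcal L(\cdot\,;\eta^\circ)$ is the target $\mu_t^\circ$.*

*Proof.* Positivity gives $\omega_t^\circ>0$, so $\mathcal L^*$ vanishes only at $g=\mu_t^\circ$. ∎

### 4.2 Neyman-orthogonality

A hat marks a candidate nuisance, or a quantity computed from candidate nuisances by the formulas above. We write $\Delta f=\hat f-f$. Expectations always refer to the true law.

A *perturbation* is a family $\hat\eta=\hat\eta_r$, indexed by small $r\ge0$, such that for each treatment sequence involved and all $j$,

$$
|\Delta\pi_j|,\ |\Delta\nu_j|,\ |\Delta\omega_t|\le Cr,\qquad \hat\pi_j\ge\pi_j/2,\qquad |\Delta\mu_j|\le rM, \tag{6}
$$

where $C$ is a constant and $\|M\|<\infty$.

This includes every segment $\eta+r(\tilde\eta-\eta)$, $r\le1/2$, towards candidates with propensities in $[0,1]$, bounded weights and response functions of finite norm. The nuisances may move singly or jointly. The weights may also be recomputed from the perturbed propensities, and earlier response functions from later ones. For a two-sided path, apply the theorem to each side.

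**Theorem 4.5 (Neyman-orthogonality).** *For CAPO and CATE, every perturbation, and all $g$ and $h$,*

$$
\frac{\mathrm d}{\mathrm dr}\,D_g\mathcal R(g;\hat\eta_r)[h]\,\Big|_{r=0}=0. \tag{7}
$$

*Consequently, $\mathcal L$ is Neyman-orthogonal in all nuisance functions. That is, (7) holds with $\mathcal L$ in place of $\mathcal R$:*

1. *for all $g$ and $h$, if the factor $1/\mathbb E\,\omega_t^\circ$ is held fixed, as in the original proof;*
2. *whenever $D_g\mathcal L(g;\eta^\circ)[h]=0$, if this factor is perturbed as well. This covers the target $g=\mu_t^\circ$ in every direction $h$.*

• **Remark 1:** The condition in case 2 is necessary. Take $\hat\omega_t^{\bar a}=(1-r)\omega_t^{\bar a}$ and keep the other nuisances fixed. By (7), the cross-derivative of $\mathcal L$ is then $D_g\mathcal L(g;\eta^\circ)[h]$.

• **Remark 2:** Hess et al. define $\omega_t$ as in Definition 4.1, and their proofs and estimator use this form. They also equate it with $\mathbb P(A_{t:T}=\bar a\mid\bar H_t)$. The two can differ, and Theorem 4.5 is false for the latter (Supplement A).

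## 5 Proofs

### 5.1 Lemma

Define $\gamma_j$ and $\rho_j$ by (2) and (3) with $j$ in place of $t$, so that $\gamma_{T+1}=Y_T$ and $\rho_{T+1}=1$. For candidates satisfying (6), consider the conditional biases

$$
\alpha_j=\mathbb E_j\hat\rho_j-\omega_j,\qquad \beta_j=\mathbb E_j\hat\gamma_j-\mu_j,\qquad \kappa^\circ=\mathbb E_t\hat\psi^\circ-\omega_t^\circ\mu_t^\circ .
$$

Define $\alpha_t^{\bar a,\bar b}$ and $\beta_t^{\bar a,\bar b}$ in the same way. Clearly $\alpha_{T+1}=\beta_{T+1}=0$ and $\beta_t^{\bar a,\bar b}=\beta_t^{\bar a}-\beta_t^{\bar b}$. We need $\beta_j$ only on histories that follow $\bar a$, that is, $\mathbb P^{\bar a}$-almost surely.

**Lemma 5.1 (Exact biases).** *For $t\le j\le T$,*

$$
\begin{aligned}
\text{(a)}&& \alpha_j&=\hat\pi_j\,\mathbb E_j\alpha_{j+1}-\Delta\pi_j\,\Delta\nu_j,\\
\text{(b)}&& \beta_j&=(\pi_j/\hat\pi_j)\,\mathbb E_j^a\beta_{j+1}+(1-\pi_j/\hat\pi_j)\,\Delta\mu_j,\\
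\text{(c)}&& \alpha_t^{\bar a,\bar b}&=\alpha_t^{\bar a}\,\hat\omega_t^{\bar b}+\hat\omega_t^{\bar a}\,\alpha_t^{\bar b}-\Delta\omega_t^{\bar a}\,\Delta\omega_t^{\bar b},\\
\text{(d)}&& \kappa^\circ&=\alpha_t^\circ\,\hat\mu_t^\circ+\hat\omega_t^\circ\,\beta_t^\circ-\Delta\omega_t^\circ\,\Delta\mu_t^\circ .
\end{aligned}
$$

*Proof.* Splitting off the first time step in (3) and (2) gives

$$
\hat\rho_j=I_j\hat\nu_j+\hat\pi_j(\hat\rho_{j+1}-\hat\nu_j),\qquad
\hat\gamma_j=\hat\mu_j+\frac{I_j}{\hat\pi_j}(\hat\gamma_{j+1}-\hat\mu_j). \tag{8}
$$

All the means exist. Indeed, $\hat\rho_j$ is bounded, and $\mathbb E_j|\hat\gamma_j|\le3|\hat\mu_j|+2\,\mathbb E_j^a|\hat\gamma_{j+1}|$ has finite norm by backward induction.

Take conditional means in (8) and (4), using the tower property and $\mathbb E_j[I_jf]=\pi_j\mathbb E_j^af$. Each mean has the form $Uv+u(V-v)$, with the following entries.

| Mean | $U$ | $u$ | $x$ | $V$ | $v$ | $y$ |
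|---|---|---|---|---|---|---|
| $\mathbb E_j\hat\rho_j$ | $\pi_j$ | $\hat\pi_j$ | $\pi_j$ | $\nu_j+\mathbb E_j\alpha_{j+1}$ | $\hat\nu_j$ | $\nu_j$ |
| $\mathbb E_j\hat\gamma_j$ | $1$ | $\pi_j/\hat\pi_j$ | $1$ | $\mu_j+\mathbb E^a_j\beta_{j+1}$ | $\hat\mu_j$ | $\mu_j$ |
| $\mathbb E_t\hat\rho_t^{\bar a,\bar b}$ | $\omega_t^{\bar a}+\alpha_t^{\bar a}$ | $\hat\omega_t^{\bar a}$ | $\omega_t^{\bar a}$ | $\omega_t^{\bar b}+\alpha_t^{\bar b}$ | $\hat\omega_t^{\bar b}$ | $\omega_t^{\bar b}$ |
| $\mathbb E_t\hat\psi^\circ$ | $\omega_t^\circ+\alpha_t^\circ$ | $\hat\omega_t^\circ$ | $\omega_t^\circ$ | $\mu_t^\circ+\beta_t^\circ$ | $\hat\mu_t^\circ$ | $\mu_t^\circ$ |

Applying (1) to the four rows gives (a)–(d). ∎

### 5.2 Theorems

*Proof of Theorem 4.3.* At $\hat\eta=\eta$ every $\Delta$ vanishes and $\pi_j/\hat\pi_j=1$. By Lemma 5.1 and backward induction, all biases vanish. Conditioning on $\bar H_t$ in (5) therefore gives

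$$
\mathcal R(g;\eta^\circ)=\mathbb E\big[\omega_t^\circ g^2-2\omega_t^\circ\mu_t^\circ g\big]=\mathbb E\big[\omega_t^\circ(\mu_t^\circ-g)^2\big]-\mathbb E\big[\omega_t^\circ(\mu_t^\circ)^2\big].
$$

Divide by $\mathbb E\,\omega_t^\circ$. ∎

*Proof of Theorem 4.5.* By (6), the last terms in (a) and (c) are uniformly $O(r^2)$, and the last term in (d) has norm $O(r^2)$. Since $0<\pi_j/\hat\pi_j\le2$, the last term in (b) has norm at most

$$
r\,\big\|\min(1,\,2Cr/\pi_j)\,M\big\|=o(r)
$$

by dominated convergence. Each remaining term is an earlier bias, possibly averaged, times a factor that is bounded (in norm, for $\hat\mu_t^\circ$). Backward induction in (a) and (b), followed by (c) and (d), thus gives

$$
\|\alpha_t^\circ\|_\infty=O(r^2),\qquad \|\beta_t^\circ\|=o(r),\qquad \|\kappa^\circ\|=o(r).
$$

The risk (5) is quadratic in $g$, so $D_g\mathcal R(g;\hat\eta)[h]=2\,\mathbb E[(\hat\rho_t^\circ g-\hat\psi^\circ)h]$. Conditioning on $\bar H_t$ and using Cauchy–Schwarz,

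$$
D_g\mathcal R(g;\hat\eta)[h]-D_g\mathcal R(g;\eta^\circ)[h]=2\,\mathbb E\big[(\alpha_t^\circ g-\kappa^\circ)h\big]=o(r).
$$

This proves (7) and case 1. In case 2, $D_g\mathcal L(g;\hat\eta)[h]=o(r)/\mathbb E\,\hat\omega_t^\circ=o(r)$, because $\mathbb E\,\hat\omega_t^\circ\to\mathbb E\,\omega_t^\circ>0$. ∎

**Limitations:** Like the original theorems, these are population statements. We make no claim about finite-sample variance.

**Conclusion:** The WO-learner is built by repeating one corrected product. Its biases are therefore sums of products of nuisance errors. They vanish at the true nuisances, which gives the oracle risk, and they vanish to first order around them, which gives orthogonality.

## Supplement A: The two expressions for the weight

Take $t=0$, $\tau=1$ and $\bar a=(1,1)$, with no covariates and all outcomes equal to zero. Let $\mathbb P(A_0=1)=1/2$. Let $\pi_1=3/4$ if $A_0=1$, and $\pi_1=1/4$ otherwise. Then

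$$
\mathbb E[\pi_0\pi_1]=\tfrac14,\qquad \mathbb P(A_0=A_1=1)=\tfrac38 .
$$

Under either expression for the weights, $\nu_0=1/2$ and $\nu_1=1$, so $\mathbb E\rho_0=1/4$.

Suppose we use $\omega_0=3/8$ in (4). Perturb $\mu_0=0$ to $\hat\mu_0=r$ and leave the other nuisances unchanged. Then $\mathbb E\hat\gamma_0=0$, and at the target $g=0$,

$$
D_g\mathcal R(0;\hat\eta_r)[1]=-2\,\mathbb E\hat\psi=2\big(\tfrac38-\tfrac14\big)r=\tfrac r4 .
$$

Orthogonality fails. The weight must therefore be read as in Definition 4.1.
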